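# A sharp lower bound for parallel and sequential methods for a finite family of quasi-nonexpansive mappings in $\mathbb R^d$, $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every iteration, the parallel hybrid method of Anh and Hieu evaluates all $N$ given mappings and keeps only the farthest result. We determine how much of this work can be saved. Consider $N\ge2$ uniformly $L$-Lipschitz quasi-nonexpansive mappings of the Euclidean space $\mathbb R^d$, where $d\ge2$ and $1<L\le2$. Suppose that they have a unique common fixed point, lying in the unit ball, and satisfy a linear error bound with constant $\kappa\ge10^5d^{3/2}/\ln L$. For $\varepsilon\le1/\kappa$, locating this point within $\varepsilon$ takes $\Theta(Nd\ln(1/\varepsilon))$ evaluations in the worst case, for both deterministic and randomized algorithms. For fixed $d$ and $\kappa$, the Anh–Hieu method attains this order, and the optimal number of rounds on $P$ processors is of order $1+\ln(1/\varepsilon)/\ln(1+P/N)$. The lower bound fails for $L=1$ and for $d=1$.

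## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A self-mapping $T$ of a closed convex set $C\subset E$ is quasi $\phi$-nonexpansive if its fixed point set $F(T)$ is nonempty and
$$\phi(p,Tx)\le\phi(p,x),\qquad p\in F(T),\ x\in C.$$
Matsushita and Takahashi [13] and Takahashi, Takeuchi and Kubota [18] developed hybrid projection methods for fixed point problems, and Anh and Chung [1] introduced a parallel version for finite families. In 2015, Anh and Hieu [2] studied the monotone scheme
$$
\begin{aligned}
&x_0\in C,\quad C_0=C,\\
&y_n^i=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_ix_n),\quad i=1,\dots,N,\\
&i_n\in\arg\max_i\|y_n^i-x_n\|,\quad \bar y_n=y_n^{i_n},\\
&C_{n+1}=\{v\in C_n:\phi(v,\bar y_n)\le\phi(v,x_n)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{aligned}\tag{1}
$$
where $\Pi$ is the generalized projection. They proved its strong convergence, when $\alpha_n\to0$, for closed quasi $\phi$-nonexpansive mappings with a common fixed point. Using powers of the $T_i$, they also treated uniformly Lipschitz, asymptotically quasi $\phi$-nonexpansive mappings. Further convergence theorems for this selection rule appear in [3, 4].

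An iteration of (1) computes $N$ values and discards $N-1$ of them. Nevertheless, in a one-dimensional experiment with $N=5\times10^6$, Anh and Hieu found it faster than a cyclic method even on one processor. Could a method that samples the mappings, or remembers which ones were useful, avoid paying $N$ evaluations for each digit of accuracy?

Earlier results do not decide this. Error bounds give linear convergence for many fixed point methods [6, 8], but these are upper estimates. Lower bounds for a single nonexpansive mapping are given in [17, 20]. Lower bounds that grow with $N$ are known for sums and maxima of $N$ convex functions [19, 7], in a dimension that grows with $1/\varepsilon$. In fixed dimension, the classical bound $d\ln(1/\varepsilon)$ for convex minimization [15] and the parallel bounds initiated in [14] concern a single oracle.

We prove that the factor $N$ is necessary. Our setting is $E=C=\mathbb R^d$ with a unique common fixed point in the unit ball and a linear error bound with constant $\kappa$.

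- For $d,N\ge2$, $1<L\le2$, $\kappa\ge10^5d^{3/2}/\ln L$ and $\varepsilon\le1/\kappa$, every randomized algorithm needs at least $Nd\ln(1/\varepsilon)/360$ evaluations on some uniformly $L$-Lipschitz quasi-nonexpansive family (Theorem 3).
- This is sharp up to an absolute constant. Method (1) itself attains it up to a factor depending only on $d$ and $\kappa$. Up to such a factor, we also determine the optimal number of rounds for every number of processors (Corollary 1).
- If $L=1$ or $d=1$, the coefficient of $\ln(1/\varepsilon)$ can be made independent of $N$ (Theorem 4).

Thus the cost per digit stays bounded in $N$ for nonexpansive mappings, but is proportional to $N$ for every $L>1$ once $\kappa$ is large enough.

The main contribution is Theorem 3; the upper bounds use classical tools. We borrow from [15] the idea of hiding a solution in nested boxes, and from [7] the idea of distributing the links of a chain randomly among $N$ oracles. The new ingredient is a family of mappings that realizes an arbitrarily long chain already in the plane, while remaining quasi-nonexpansive, uniformly $L$-Lipschitz and subject to a fixed error bound.

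Section 2 fixes the computational model. Section 3 contains the upper bounds, the lower bound and the two exceptional cases, and closes with the numerical example of [2].

## 2 Preliminaries

From now on $E=C=\mathbb R^d$ with the Euclidean norm. Then $J$ is the identity, $\phi(x,y)=\|x-y\|^2$, and $\Pi$ is the metric projection. For a family $\{T_i\}_{i=1}^N$ write
$$r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$

**Definition 1.** Let $\kappa\ge1$. The class $\mathcal F(d,N,\kappa)$ consists of the families of $N$ quasi-nonexpansive self-mappings of $\mathbb R^d$ having a common fixed point $p$ with $\|p\|\le1$ and
$$\|x-p\|\le\kappa\,r(x),\qquad x\in\mathbb R^d.\tag{2}$$
The subclass $\mathcal F_L(d,N,\kappa)$ consists of the uniformly $L$-Lipschitz families, that is, those for which every power $T_i^m$, $m\ge1$, is $L$-Lipschitz.

By (2), $p$ is the only common fixed point. Families in $\mathcal F_L(d,N,\kappa)$ satisfy the hypotheses of all six theorems of [2], with $k_n=1$ and $\omega=1$ in the notation used there.

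**Definition 2.** A deterministic algorithm with $P$ processors and $R$ rounds chooses, in each round, $P$ queries $(i,x)$ as a function of the earlier answers, and receives the exact values $T_ix$. It then outputs a point. Its memory and other computations are unrestricted. A randomized algorithm is a random choice of a deterministic one. It is *$\varepsilon$-accurate* on a class if, for every family in the class, its output is within $\varepsilon$ of $p$ with probability at least $1/2$.

For $P=1$, the number of rounds is the number of evaluations.

**Lemma 1.** *If $T$ is quasi-nonexpansive, then $F(T)$ is closed and convex, and for $p\in F(T)$,*
$$2\langle p-x,Tx-x\rangle\ge\|Tx-x\|^2,\qquad \|Tx-x\|\le2\|x-p\|.$$

Indeed, the first inequality is the definition expanded, and it implies the second. The set $F(T)$ consists exactly of the points $p$ satisfying the first inequality for all $x$.

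**Lemma 2** (Grünbaum [10]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Lemma 3** (Helly [11]). *Finitely many convex subsets of $\mathbb R^d$ have a common point if every subfamily of at most $d+1$ of them does.*

We also use two elementary facts.

- **(L1)** If $f(u,t)$ is $\mu_1$-Lipschitz in $u$ and $\mu_2$-Lipschitz in $t$, with $\mu_1\ge1$, and $g$ is $1$-Lipschitz, then $(u,t)\mapsto(f(u,t),g(t))$ is $(\mu_1+\mu_2)$-Lipschitz. The two variables may exchange roles.
- **(L2)** A continuous mapping on a Euclidean space that is locally $\mu$-Lipschitz away from one point is $\mu$-Lipschitz.

## 3 Main results

### 3.1 Parallel hybrid methods

We first bound the cost of (1).

**Theorem 1.** *Let the family belong to $\mathcal F(d,N,\kappa)$ and let $0<\varepsilon<1$. Run (1) with $\alpha_n\in[0,1/2]$ and $\|x_0-p\|\le1$, for example with $x_0=0$. Stop at the first $n$ for which $r(x_n)\le\varepsilon/\kappa$. Then $\|x_n-p\|\le\varepsilon$ and*
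$$n\le(1+16\kappa)^d\lceil\log_2(2\kappa/\varepsilon)\rceil.$$

*Proof.* Since $\|p-y_l^i\|\le\|p-x_l\|$, every $C_l$ contains $p$. Hence $\|x_l-p\|\le\|x_0-p\|\le1$. For $m>l$ we have $x_m\in C_{l+1}$, so
$$2\|x_m-x_l\|\ge\|x_l-\bar y_l\|=(1-\alpha_l)r(x_l)\ge\frac{\|x_l-p\|}{2\kappa}.$$
The iterates in a shell $\rho/2<\|x-p\|\le\rho$ are therefore more than $\rho/(8\kappa)$ apart. Comparing volumes shows that there are at most $(1+16\kappa)^d$ of them.

Before the method stops, Lemma 1 gives $\|x_l-p\|>\varepsilon/(2\kappa)$. These iterates lie in $\lceil\log_2(2\kappa/\varepsilon)\rceil$ shells, which proves the bound on $n$. The accuracy follows from (2). ∎

The dependence on $d$ improves if the farthest-element rule is combined with the centre-of-gravity method of Levin and Newman [12, 16].

**Theorem 2.** *Let $0<\varepsilon<1$. On $\mathcal F(d,N,\kappa)$ there are deterministic $\varepsilon$-accurate algorithms with $P$ processors that use at most*

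i) *$3\lceil N/P\rceil\,d\ln(4\kappa/\varepsilon)$ rounds, for every $P$;*

ii) *$\lceil2d\ln(1/\varepsilon)/\ln g\rceil$ rounds, if $g:=\lfloor P/N\rfloor\ge(6\kappa)^{2d}$.*

*Proof.* i) Put $\delta=\varepsilon/\kappa$, and let $\Omega_0$ be the ball of radius $2$ about the origin. Evaluate all the mappings at the centroid $x_n$ of $\Omega_n$. Stop if $r(x_n)\le\delta$. Otherwise choose a farthest value $T_{i_n}x_n$ and set
$$\Omega_{n+1}=\{v\in\Omega_n:\langle v-x_n,T_{i_n}x_n-x_n\rangle\ge0\}.$$
By Lemma 1, each $\Omega_n$ contains the ball of radius $\delta/2$ about $p$. Lemma 2 gives $(1-1/e)^n\ge(\delta/4)^d$. Thus there are at most $2.2\,d\ln(4/\delta)$ cuts, and at most $3d\ln(4/\delta)$ centroids are examined.

ii) Suppose that $p$ is known to lie in a given ball of radius $\rho$. This ball has a $3g^{-1/d}\rho$-net of at most $g$ points. Evaluate all the mappings on the net in one round, and choose a net point $x$ minimizing $r$. By Lemma 1 and (2),
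$$\|x-p\|\le6\kappa g^{-1/d}\rho\le g^{-1/(2d)}\rho.$$
Starting from the unit ball and repeating gives the assertion. ∎

### 3.2 A lower bound for all parallel and sequential methods

**Theorem 3.** *Let*
$$d\ge2,\quad N\ge2,\quad 1<L\le2,\quad \kappa\ge\frac{10^5d^{3/2}}{\ln L},\quad 0<\varepsilon\le\frac1\kappa.\tag{3}$$
*If a randomized algorithm with $P$ processors and $R$ rounds is $\varepsilon$-accurate on $\mathcal F_L(d,N,\kappa)$, then*
$$R\ge\frac{d\ln(1/\varepsilon)}{30\ln(1+12P/N)}.$$
*In particular, $PR\ge Nd\ln(1/\varepsilon)/360$. The same bounds hold if one query may ask for $T_i^mx$ with any $m\le m_0$, where $m_0$ is an arbitrary positive integer fixed in advance.*

The idea is to start with $N$ mappings that nearly project onto a horizontal hyperplane. The solution lies above the intersection of a sequence of nested boxes. Between each two consecutive boxes, one randomly chosen mapping lifts the hyperplane by a small bump. An algorithm must find that mapping to learn the next box, unless it guesses the box.

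Two difficulties arise. First, lifting a point increases its distance to the solution, so we compensate by a horizontal flow. Second, a surface with bumps cannot be a fixed point set, by Lemma 1. We therefore let every mapping drive all points to the solution, through a motion that is visible only near the solution or near a secret height.

We begin with the boxes. Write $x=(u,s)\in\mathbb R^\nu\times\mathbb R$, where $\nu=d-1$, and put
$$\gamma=\frac{\ln L}{300\nu},\qquad \theta=\frac{\gamma}{70\sqrt\nu},\qquad \rho_k=\frac{10^{-\lceil k/\nu\rceil}}{\sqrt\nu}\quad(k\in\mathbb Z).$$
Note that $\nu\gamma\le1/400$. Extend the standard basis of $\mathbb R^\nu$ periodically by $e_{k+\nu}=e_k$. Given signs $\sigma_k=\pm1$, $k\in\mathbb Z$, define
$$c_0=0,\qquad c_k-c_{k-1}=3\sigma_k\rho_ke_k,$$
$$B_k=\{u:|\langle u-c_k,e_l\rangle|\le\rho_l\ \text{ for }k-\nu<l\le k\}.$$
Thus $B_k$ is obtained from $B_{k-1}$ by replacing one side, of length $20\rho_k$, by one of two subintervals of length $2\rho_k$. These subintervals are $4\rho_k$ apart. Consequently, for $k\ge1$,
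$$\text{different choices of }\sigma_1,\dots,\sigma_k\text{ give boxes }B_k\text{ at distance at least }4\rho_k.\tag{4}$$

The point $q=\lim_{k\to\infty}c_k$ satisfies $|\langle q-c_k,e_l\rangle|\le\rho_l/3$ for $k-\nu<l\le k$. Hence $\|q\|\le1/3$, and the sets $A_k=B_{k-1}\setminus B_k$, $k\in\mathbb Z$, partition $\mathbb R^\nu\setminus\{q\}$. Put
$$b_k(u)=\Big(1-\frac{6\operatorname{dist}(u,A_k)}{\rho_k}\Big)_+,\qquad w_k(u)=b_k(u)\operatorname{sgn}\langle c_k-u,e_k\rangle\,e_k,$$
and let $D_k=\{u:\operatorname{dist}(u,A_k)\le\rho_k/6\}$ be their support.

On $D_k$ we have $|\langle u-c_k,e_k\rangle|\ge5\rho_k/6$. It follows that $w_k$, like $b_k$, is $6/\rho_k$-Lipschitz. Together with the bounds on $q-c_k$ and $q-c_{k-1}$, this also gives
$$\frac{\rho_k}2\le\|u-q\|_\infty\le14\rho_k,\qquad \langle w_k(u),q-u\rangle\ge\frac{\rho_k}2b_k(u)\qquad(u\in D_k).\tag{5}$$
In particular, the closed sets $D_k$ form a locally finite family away from $q$, and each point belongs to at most $2\nu$ of them.

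The proof of Theorem 3 rests on two lemmas.

**Lemma 4.** *Let $Z\subset\mathbb Z$, and let $I_k$, $k\in Z$, be intervals of length at most $2\rho_k$. Define*
$$h(u)=\gamma\sum_{k\in Z}\rho_kb_k(u),\qquad V(u,t)=4\gamma\sum_{k\in Z}\mathbf 1_{I_k}(t)w_k(u).$$
*Then:*

i) *$h$ is $12\nu\gamma$-Lipschitz, $h(q)=0$, and $h\le\rho_k$ on $D_k$ for every $k$. Also $\|V\|\le8\nu\gamma$.*

ii) *The equation $\dot u=V(u,t)$ has a flow $\psi_{t,t'}$, from any time $t$ to any time $t'$, which fixes $q$ and is $e^{96\nu\gamma}$-Lipschitz.*

iii) *If a trajectory through $u$ meets $D_k$, then $\operatorname{dist}(u,B_{k-1})\le\rho_k/2$.*

*Proof.* If $D_l$ meets $D_k$, then (5) gives $\rho_l\le28\rho_k$, and hence $\rho_l\le10\rho_k$. So $h\le20\nu\gamma\rho_k\le\rho_k$ on $D_k$. By (5), $h$ is then continuous at $q$. Near any other point at most $2\nu$ terms occur in either sum. This and (L2) prove i).

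Away from $q$, the field is locally piecewise constant in $t$ and locally Lipschitz in $u$, so solutions exist locally and are unique. Consider a solution in $\mathbb R^\nu\setminus\{q\}$ on a compact time interval. Let $l$ be the least index for which it meets $D_l$. Its length is at most
$$\sum_{k\ge l}8\gamma\rho_k\le9\nu\gamma\rho_l\le\rho_l/40.$$
Thus $\|u-q\|_\infty\ge19\rho_l/40$ along it. By (5), it can meet $D_k$ only if $\rho_k\in\{\rho_l,\rho_l/10\}$. It therefore meets at most $2\nu$ sets $D_k$, and its length is at most $\rho_k/4$ for each of them. This proves iii).

Since the $A_k$ cover $\mathbb R^\nu\setminus\{q\}$, a solution starting at $u\ne q$ travels at most $\|u-q\|_\infty/2$. Hence solutions exist for all times, and the flow extends continuously by fixing $q$.

Finally, a small neighbourhood of the trajectory considered above meets no further sets $D_k$. Each of the at most $2\nu$ relevant terms contributes at most $4\gamma(6/\rho_k)(2\rho_k)=48\gamma$ to the exponent in Gronwall's inequality. So $\psi_{t,t'}$ is locally $e^{96\nu\gamma}$-Lipschitz away from $q$, and (L2) gives ii). ∎

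We now define the mappings. Choose labels $j_k\in\{1,\dots,N-1\}$ for $k\in\mathbb Z$, numbers $0<a<\beta\le1/2$, and $\eta>0$. Put $p=(q,a)$ and
$$\Sigma=\{(z,t):0\le t\le\beta,\ |t-a|\le\theta\|z-q\|\}.$$
Let $Q$ keep $z$ fixed and move $t$ to the nearest value for which $(z,t)\in\Sigma$.

For $\tau\ge0$, let $S_\tau(z,t)$ be the position after time $\tau$ under the following motion. First $t$ moves to $a$ at unit speed. Once $t=a$, the point $z$ moves straight to $q$ at speed $\gamma$ and stops there. Set $S=S_{\eta/m_0}\circ Q$.

Let $h_i,V_i,\psi^i$ be the objects of Lemma 4 for
$$Z=\{k:j_k=i\},\qquad I_k=[\max\{-\rho_k,\,a-2\rho_k\},\,a].$$
Observe that $I_k\supset[a-\rho_k,a]$ and that $h_N=0$. Finally, define
$$\Phi_i(z,t)=\big(\psi^i_{a,t}(z),\ t+h_i(\psi^i_{a,t}(z))\big),\qquad T_i=\Phi_i\circ S\circ\Phi_i^{-1}.\tag{6}$$
The inverse is $\Phi_i^{-1}(u,s)=(\psi^i_{t,a}(u),t)$, where $t=s-h_i(u)$.

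**Lemma 5.** *Under (3), the family (6) belongs to $\mathcal F_L(d,N,\kappa)$, and $F(T_i)=\{p\}$ for every $i$.*

*Proof.* Clearly $\|p\|\le1$. We check the other properties in three steps.

*Step 1. Fixed points and powers.* The mappings $S_\tau$ form a semigroup and preserve $\Sigma$. Hence
$$T_i^m=\Phi_i\circ S_{m\eta/m_0}\circ Q\circ\Phi_i^{-1}.\tag{7}$$
All the factors fix $p$, and every orbit eventually reaches $p$. Thus $F(T_i)=\{p\}$.

The horizontal component of $S_\tau$ moves $z$ towards $q$ by the distance $\gamma(\tau-|t-a|)_+$, stopping at $q$. It is $1$-Lipschitz in $z$ and $\gamma$-Lipschitz in $t$. By (L1), $S_\tau$ is $(1+\gamma)$-Lipschitz. Likewise $Q$ is $(1+\theta)$-Lipschitz.

By Lemma 4, $\psi^i_{t,t'}(u)$ is $8\nu\gamma e^{96\nu\gamma}$-Lipschitz in either time variable. Therefore both $\Phi_i$ and $\Phi_i^{-1}$ have Lipschitz constant at most
$$e^{96\nu\gamma}(1+8\nu\gamma)(1+12\nu\gamma)\le e^{116\nu\gamma}.$$
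By (7), every $T_i^m$ has Lipschitz constant at most $e^{234\nu\gamma}\le L$.

*Step 2. Quasi-nonexpansiveness.* Put $W(z,t)=\|\Phi_i(z,t)-p\|^2$. It suffices to show that $W$ does not increase when $t$ moves towards $a$, or when $t=a$ and $z$ moves towards $q$.

For $t\ge a$ we have
$$W(z,t)=\|z-q\|^2+(t-a+h_i(z))^2,$$
which is nondecreasing in $t$. For $t=a$, its derivative along a ray from $q$, at distance $\rho$, is almost everywhere at least $2\rho-2(12\nu\gamma)^2\rho\ge0$.

For $t<a$, write $u=\psi^i_{a,t}(z)$ and $y=t-a+h_i(u)$. For almost every $t$ we have $0\le\dot y\le2$ and
$$\tfrac12\,\partial_tW=-\langle V_i(u,t),q-u\rangle+y\dot y.$$
If $y\le0$, this is nonpositive by (5). If $y>0$, then $a-t<h_i(u)\le\rho_k$ for every $k$ with $b_k(u)>0$, so $t\in I_k$ for all these $k$. Now (5) yields
$$\langle V_i(u,t),q-u\rangle\ge2h_i(u)\ge2y\ge y\dot y.$$
Thus $\partial_tW\le0$ almost everywhere below $a$, as required.

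*Step 3. The error bound.* The function
$$(u,s)\mapsto|s-a-h_i(u)|-2\theta\|u-q\|$$
is $2$-Lipschitz. It is nonpositive on $\Phi_i(\Sigma)$, because the flow is $2$-Lipschitz and fixes $q$. Since $T_ix\in\Phi_i(\Sigma)$, every $x=(u,s)$ satisfies
$$|s-a-h_i(u)|\le2\theta\|u-q\|+2r(x),\qquad i=1,\dots,N.\tag{8}$$
Combining the cases $i$ and $N$ gives $h_i(u)\le4\theta\|u-q\|+4r(x)$.

If $u\ne q$, choose $k$ with $u\in A_k$ and take $i=j_k$. By (5),
$$h_i(u)\ge\gamma\rho_k\ge5\theta\|u-q\|.$$
Hence $\theta\|u-q\|\le4r(x)$, which also holds for $u=q$. Then (8) with $i=N$ gives $|s-a|\le10r(x)$. This proves (2), since
$$4/\theta+10\le4.1/\theta=86100\,\nu^{3/2}/\ln L\le\kappa.\qquad∎$$

*Proof of Theorem 3.* We allow queries $(i,m,x)$ with $m\le m_0$, and proceed in five steps.

*Step 1. A random family.* Put
$$M=\nu\Big\lfloor\log_{10}\frac1{\varepsilon\sqrt\nu}\Big\rfloor,\qquad \lambda=1+\frac{6P}{N-1},$$
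so that $\varepsilon\le\rho_M$. Take integers $K\ge M$ and $G\ge1$, and set
$$\beta=\theta\rho_K/2,\qquad \eta=\beta/(3G+3).$$
For $1\le k\le K$, choose $\sigma_k$ and $j_k$ independently and uniformly. For all other $k$ put $\sigma_k=j_k=1$. Independently, choose $a$ uniformly from $\{3\eta,6\eta,\dots,3G\eta\}$.

By Lemma 5, this is a distribution on finitely many members of $\mathcal F_L(d,N,\kappa)$. By averaging, some deterministic algorithm with $P$ processors and $R$ rounds succeeds with probability at least $1/2$ under it.

*Step 2. Simplified answers.* For $0\le l\le K$, let $h_i^l$ and $\psi^{i,l}$ be given by Lemma 4 with
$$Z=\{k\le l:j_k=i\},\qquad I_k=[-\rho_k,\rho_k].$$
For a query $(i,m,(u,s))$, put $t=s-h_i^l(u)$, and let $\bar t$ be the nearest point to $t$ in $[0,\beta]$. Let $\xi=1$ if $\bar t<a$, and $\xi=-1$ otherwise. Set
$$t'=\bar t+\xi m\eta/m_0,\qquad u'=\begin{cases}\psi^{i,l}_{t,t'}(u),&\xi=1,\\ u,&\xi=-1.\end{cases}$$
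We call $(u',t'+h_i^l(u'))$ the *answer of level $l$*. It uses only the signs and labels with index at most $l$, and it depends on $a$ only through $\xi$.

We claim that the answer of level $K$ equals $T_i^m(u,s)$ whenever
$$\operatorname{dist}(u,B_K)>\rho_K\qquad\text{and}\qquad|\bar t-a|>\eta.\tag{9}$$
By the first condition and Lemma 4 iii), no trajectory through $u$ meets a set $D_k$ with $k>K$. The corresponding terms of $h_i$ and $V_i$ can therefore be omitted. So $\Phi_i^{-1}(u,s)=(z,t)$ for some $z$, and
$$\theta\|z-q\|\ge\theta\|u-q\|/2>\beta.$$
Hence $Q(z,t)=(z,\bar t)$, and the second condition gives $S^m(z,t)=(z,t')$. The horizontal component of $T_i^m(u,s)$ is thus $\psi^i_{t,t'}(u)$.

If $\xi=-1$, both $t$ and $t'$ exceed $a$, where $V_i$ vanishes. If $\xi=1$, both are below $a$. There the two choices of $I_k$ agree for $k\le K$, because $a<\rho_k$. This proves the claim.

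Say that a query *reaches* $k\in\{1,\dots,K\}$ if
$$i=j_k\qquad\text{and}\qquad\operatorname{dist}(u,B_{k-1})\le\rho_k.$$
Lemma 4 iii) and uniqueness of trajectories also give:
$$\text{if a query reaches no }k\in(l,K],\text{ its answers of levels }l\text{ and }K\text{ coincide.}\tag{10}$$

*Step 3. Progress with simplified answers.* Fix $a$, and fix $H\in\{M,K\}$. Call a point $(u,s)$ *close* if $\operatorname{dist}(u,B_H)\le\rho_H$. We claim the following for all $n\ge0$ and $0\le l\le K$. Conditionally on any values of $(\sigma_k,j_k)_{k\le l}$, every deterministic algorithm with $P$ processors and $n$ rounds that receives answers of level $K$ satisfies
$$\Pr(\text{the output is close})\le(3/2)^{l-H}\lambda^n.\tag{11}$$

We use induction on $n$. For $n=0$ the output is a fixed point of space. If $l\ge H$, there is nothing to prove. Otherwise (4) shows that the output is close for at most one of the $2^{H-l}$ equally likely boxes $B_H$, which gives (11).

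Let $n\ge1$. The $P$ queries of the first round are fixed. For $l<k\le K$, let $\mathcal E_k$ be the event that one of them reaches $k$. It depends only on the signs and labels up to $k$. By (4) and the independence of $j_k$,
$$\Pr(\mathcal E_k)\le\frac{P}{N-1}\,2^{-(k-1-l)}.$$

For $l\le k\le K$, let $\mathcal A_k$ be the algorithm that remains after the first round has been answered at level $k$. Its later queries are answered at level $K$. Once the signs and labels up to $k$ are fixed, $\mathcal A_k$ is a deterministic algorithm with $n-1$ rounds.

By (10), the actual run continues as $\mathcal A_k$, where $k$ is the largest index above $l$ reached in the first round, or $k=l$ if there is none. Thus the event in (11) is contained in
$$\{\mathcal A_l\text{ outputs a close point}\}\ \cup\ \bigcup_{k>l}\big(\mathcal E_k\cap\{\mathcal A_k\text{ outputs a close point}\}\big).$$
For each term, condition on the signs and labels up to its index and apply the induction hypothesis. The total probability is at most
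$$(3/2)^{l-H}\lambda^{n-1}\Big(1+\frac P{N-1}\sum_{j\ge1}2^{1-j}(3/2)^j\Big)=(3/2)^{l-H}\lambda^n.$$
This proves (11).

*Step 4. Return to the true answers.* Run the algorithm of Step 1 with answers of level $K$. Each of its $PR$ query points is the output of an algorithm with at most $R$ rounds. By (11) with $l=0$ and $H=K$, the first condition in (9) fails at some query with probability at most $PR(2/3)^K\lambda^R$.

Next fix all signs and labels. The run depends on $a$ only through its sequence of $PR$ values of $\xi$. As $a$ varies, at most $PR\,2^{PR}$ values of $\bar t$ can therefore occur. Each is within $\eta$ of at most one possible value of $a$. So the second condition in (9) fails at some query with probability at most $PR\,2^{PR}/G$.

Outside these two events, the simplified run coincides with the true run. An output within $\varepsilon$ of $p$ is close for $H=M$, because $q\in B_M$ and $\varepsilon\le\rho_M$. Hence
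$$\frac12\le(2/3)^M\lambda^R+PR(2/3)^K\lambda^R+\frac{PR\,2^{PR}}G.$$
This holds for all $K\ge M$ and $G\ge1$. Letting both tend to infinity gives
$$R\ln\lambda\ge M\ln(3/2)-\ln2\ge0.4(M-2).$$

*Step 5. The constants.* Put $X=\log_{10}(1/\varepsilon)$. By (3), $X\ge5+3\log_{10}\sqrt\nu$. Consequently $M/\nu\ge(2X+2)/3$, and
$$M-2\ge\nu\,\frac{2X-4}3\ge\frac{2\nu X}5\ge\frac{dX}5.$$
Thus $R\ln\lambda\ge0.08\,dX\ge d\ln(1/\varepsilon)/30$. Since $\ln\lambda\le\ln(1+12P/N)\le12P/N$, both bounds follow. ∎

**Corollary 1.** *Assume (3). Let $R^*$ be the least number of rounds of an $\varepsilon$-accurate algorithm with $P$ processors on $\mathcal F_L(d,N,\kappa)$, either among deterministic or among randomized algorithms. Put*
$$\Lambda=\frac{d\ln(1/\varepsilon)}{\ln(1+P/N)}.$$

i) *If $P\le N$, then $\Lambda/360\le R^*\le18\Lambda$.*

ii) *For every $P$, we have $\Lambda/360\le R^*\le\lceil27d\ln(6\kappa)\,\Lambda\rceil$.*

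iii) *If $P\le N$, method (1), run as in Theorem 1, uses at most $c(d,\kappa)R^*$ rounds, where $c(d,\kappa)$ does not depend on $N$, $P$ or $\varepsilon$.*

*Proof.* The lower bounds follow from Theorem 3 and the inequality $\ln(1+12t)\le12\ln(1+t)$.

By (3), $\ln(4\kappa/\varepsilon)\le3\ln(1/\varepsilon)$. For $P\le N$ we also have $\lceil N/P\rceil\le2/\ln(1+P/N)$. Now Theorem 2 i) gives i), and Theorem 1 gives iii).

Let $P>N$. If $\lfloor P/N\rfloor\ge(6\kappa)^{2d}$, Theorem 2 ii) gives $R^*\le\lceil4\Lambda\rceil$. Otherwise $\ln(1+P/N)\le3d\ln(6\kappa)$, and Theorem 2 i) gives $R^*\le9d\ln(1/\varepsilon)\le27d\ln(6\kappa)\Lambda$. ∎

**Remark 1.** Theorem 3 applies to all the parallel and sequential fixed point methods of [2], even if each power they use is counted as one evaluation. By Corollary 1, the best possible speed-up is of order $P$ for $P\le N$. For fixed $d$ and $\kappa$, further processors give only a logarithmic gain.

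**Remark 2.** By (2), finding a point with $r(x)\le\varepsilon/\kappa$ obeys the same lower bound. The bound also holds when $C$ is an isometrically Euclidean $d$-dimensional subspace of a smooth Banach space, since the restriction of $\phi$ to a subspace depends only on its norm. Such subspaces exist for every $d$ in every Lebesgue space on $[0,1]$ with exponent in $(1,\infty)$.

**Remark 3.** We do not claim that the threshold for $\kappa$ in (3), or the factor $(1+16\kappa)^d$ in Theorem 1, is best possible. All our bounds count evaluations and exclude the work of computing projections or centroids.

### 3.3 Sequential methods in the two exceptional cases

Neither $L>1$ nor $d\ge2$ can be dropped from Theorem 3. To show this we adapt two known techniques: the algorithmic use of Helly's theorem by Avis and Houle [5], and the search for a maximum by unary tests of Gao et al. [9].

**Theorem 4.** *Let $0<\varepsilon<1$. There are deterministic $\varepsilon$-accurate algorithms that use at most*

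i) *$(d+1)\big(N^{d+1}+6d\ln(6\kappa/\varepsilon)\big)$ evaluations on $\mathcal F_1(d,N,\kappa)$;*

ii) *$9N+6\lceil\log_2(1/\varepsilon)\rceil$ evaluations on $\mathcal F(1,N,\kappa)$.*

*Proof.* i) Put $\delta=\varepsilon^2/(9\kappa^2)$. For each set $I$ of $\min\{N,d+1\}$ indices in turn, run the method of Theorem 2 i) on $\{T_i\}_{i\in I}$ with tolerance $\delta$. Each run starts from the convex body left by the preceding one. It ends at a point $x_I\in\Omega_0$ with $\|x_I-T_ix_I\|\le\delta$ for $i\in I$.

Every cut preserves the ball of radius $\delta/2$ about $p$, so there are at most $3d\ln(4/\delta)$ cuts in total. This gives the stated number of evaluations.

By Lemma 3, the known polytopes $\operatorname{conv}\{x_I:i\in I\}$, $i=1,\dots,N$, have a common point $z$. Fix $i$ and write $z=\sum_{I\ni i}\mu_Ix_I$ as a convex combination. Since $T_i$ is nonexpansive, $\|x_I-T_iz\|\le\|x_I-z\|+\delta$. Therefore
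$$\|z-T_iz\|^2=\sum_{I\ni i}\mu_I\big(\|x_I-T_iz\|^2-\|x_I-z\|^2\big)\le8\delta+\delta^2\le\varepsilon^2/\kappa^2.$$
By (2), $\|z-p\|\le\varepsilon$.

ii) Put $a_i=\max\{-1,\inf F(T_i)\}$, so that $p=\max_ia_i$. By Lemma 1, for $x\ge-1$ we have $T_ix>x$ exactly when $a_i>x$. Thus one evaluation tests whether $a_i>x$.

Maintain an interval $\Delta_0\ni p$, initially $[-1,1]$, and a set of candidate indices containing a maximizer. One pass over the candidates builds a stack $i_1,\dots,i_k$ and successive halves $\Delta_0\supset\dots\supset\Delta_k$ such that
$$a_{i_j}\le\max\Delta_j\quad(1\le j\le k),\qquad p\ge\min\Delta_k.$$
Start with $k=0$ and process each candidate $i$ as follows. While $k\ge1$ and $a_i>\max\Delta_k$, discard $i_k$ and decrease $k$. Then push $i$, choosing the right half of $\Delta_k$ if $a_i$ exceeds its midpoint, and the left half otherwise.

At the end of the pass put $j=\lceil k/2\rceil$, and test all $k$ survivors against $\max\Delta_j$. If none exceeds it, replace $\Delta_0$ by $\Delta_j$, gaining $j$ halvings. Otherwise discard $i_j,\dots,i_k$. No maximizer is ever discarded.

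A pass over $n$ candidates uses at most $3n$ tests, and its discards and halvings total at least $n/2$. Stop once $m=\lceil\log_2(1/\varepsilon)\rceil$ halvings have been gained, and output the midpoint of $\Delta_0$. The last pass costs at most $3N$ tests, and the earlier ones at most $6(N+m)$. ∎

Finally, we return to the numerical example of [2]. There
$$T_ix=(1+t_i)(x-t_i)_+,\qquad t_i=\frac i{N+1},\qquad x\in[0,1].$$
Extend these mappings to $\mathbb R$ by first projecting onto $[0,1]$. Since $T_Nx\le(1-t_N^2)x$ for $x\ge0$, the family belongs to $\mathcal F(1,N,4)$, with $p=0$.

For $\alpha_n\le1/2$ and $x_0\in(0,1]$, Theorem 1 bounds the cost of (1) by $O(N\ln(2/\varepsilon))$. Conversely, the recursion $x_{n+1}=(x_n+\bar y_n)/2\ge x_n/2$ derived in [2] shows that it spends at least $N\log_2(x_0/\varepsilon)$ evaluations. By Theorem 4 ii), this product can be replaced by a sum for every family in $\mathcal F(1,N,\kappa)$. By Theorem 3, under (3) no algorithm can do so in any higher dimension.

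## References

1. P. K. Anh, C. V. Chung, Parallel hybrid methods for a finite family of relatively nonexpansive mappings. *Numer. Funct. Anal. Optim.* 35 (2014), 649–664.
2. P. K. Anh, D. V. Hieu, Parallel and sequential hybrid methods for a finite family of asymptotically quasi $\phi$-nonexpansive mappings. *J. Appl. Math. Comput.* 48 (2015), 241–263. arXiv:1510.08165.
3. K. Aoyama, Parallel hybrid methods for relatively nonexpansive mappings. *Josai Math. Monogr.* 11 (2018), 121–130.
4. K. Aoyama, S. Iemoto, Parallel methods for quasinonexpansive mappings in a Hilbert space. arXiv:2409.03242.
5. D. Avis, M. E. Houle, Computational aspects of Helly's theorem and its relatives. *Internat. J. Comput. Geom. Appl.* 5 (1995), 357–367.
6. H. H. Bauschke, D. Noll, H. M. Phan, Linear and strong convergence of algorithms involving averaged nonexpansive operators. arXiv:1402.5460.
7. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.
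8. A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications. arXiv:1710.00534.
9. F. Gao, L. J. Guibas, D. G. Kirkpatrick, W. T. Laaser, J. Saxe, Finding extrema with unary predicates. *Algorithmica* 9 (1993), 591–600.
10. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960), 1257–1261.
11. E. Helly, Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresber. Deutsch. Math.-Verein.* 32 (1923), 175–176.
12. A. Yu. Levin, On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6 (1965), 286–290.
13. S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory* 134 (2005), 257–266.
14. A. Nemirovski, On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10 (1994), 451–463.
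15. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. D. J. Newman, Location of the maximum on unimodal surfaces. *J. ACM* 12 (1965), 395–398.
17. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML*, 2022.
18. W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* 341 (2008), 276–286.
19. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
20. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. Preprint, 2026. arXiv:2612.31196.
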